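\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LW}{L_{\cW}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=\textup{(\alph*)}}

\title{Wasserstein contraction and synchronization of constant step-size SGD through locally testable codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merad and Ga\"iffas showed that constant step-size SGD contracts in Wasserstein distance when the law of the gradient noise is $\LW$-Lipschitz in the parameter. We determine how far this can be strengthened to a contraction of trajectories which share their samples, allowing any redesign of the gradient oracle that preserves the Markov kernel. For noise of variance $\sigma^2$ in large dimension $d$, the best bound that can be guaranteed on the mean square difference of the noise at two points at distance $r$ is of order $\sigma^2\wedge\sqrt d\,\sigma\LW r$. Couplings chosen pair by pair achieve $\LW^2r^2$. We deduce the order of the radius below which shared samples stop contracting the iterates. We also show that, however small the step-size, a representation by random maps which contract on average is guaranteed if and only if $\LW\lesssim\mu/\sqrt d$, where $\mu$ is the strong convexity constant. All lower bounds come from one example, built from a good locally testable code and an equivariant form of Kirszbraun's theorem.
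\end{abstract}

\section{Introduction}

Let $\cL$ be a smooth and strongly convex objective on $\R^d$. Stochastic gradient descent (SGD) with constant step-size $\gamma$ is the iteration
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma G(\theta_t,\zeta_t),\qquad G(\theta,\zeta)=\nabla\cL(\theta)+\eps_\zeta(\theta),
\end{equation}
where the samples $\zeta_t$ are i.i.d.\ and the noise is centered. The usual proof of its convergence as a Markov chain runs two copies on the same samples. Dieuleveut, Durmus and Bach~\cite{DDB} do this under the co-coercivity condition
\begin{equation}\label{eq:coco}
\E\|G(\theta,\zeta)-G(\theta',\zeta)\|^2\le L'\langle\nabla\cL(\theta)-\nabla\cL(\theta'),\theta-\theta'\rangle,
\end{equation}
for $\gamma<2/L'$. Merad and Ga\"iffas~\cite[Assumption~5]{MG} replace~\eqref{eq:coco} by a condition which involves only the laws $\nu_\theta$ of $\eps_\zeta(\theta)$:
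\begin{equation}\label{eq:wlip}
\cW_2(\nu_\theta,\nu_{\theta'})\le\LW\|\theta-\theta'\|.
\end{equation}
They prove that the transition kernel $P_\gamma$ is then a $\cW_2$-contraction for small enough $\gamma$, with no dependence on the dimension~\cite[Proposition~4]{MG}.

Their conclusion is weaker than that of~\cite{DDB}, since the coupling may depend on the pair $(\theta,\theta')$. Contraction under shared samples is what one needs to apply the theory of iterated random functions~\cite{DF}, or to compare runs using common random numbers. A badly parametrized oracle can of course destroy it. The question is whether \emph{some} oracle with the same laws, and hence the same kernel, has it. This is so in all the examples of~\cite{MG}. If it were always so, then~\eqref{eq:wlip} would be a reformulation of~\eqref{eq:coco}.

\subsection{Main contributions}
We answer this question with upper and lower bounds that match up to absolute constants.
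\begin{itemize}
\item We construct a noise of variance at most $\sigma^2$ satisfying~\eqref{eq:wlip} such that, for every oracle and every $r>0$, some pair at distance at most $r$ has
\[
\E\|\eps_\zeta(\theta)-\eps_\zeta(\theta')\|^2\gtrsim\sigma^2\wedge\sqrt d\,\sigma\LW r.
\]
Conversely, every such noise has an oracle attaining this order. Thus two laws may be within $\sigma/\sqrt d$ of each other while their samples are forced to differ by order~$\sigma$.
\item Shared samples can always be made to contract the iterates in mean square down to a radius of order $\sigma\sqrt{\gamma/\mu}\wedge\gamma\sqrt d\,\sigma\LW/\mu$. In the example, no oracle contracts uniformly below this radius.
\item Contraction on average can always be achieved when $\LW\le c\mu/\sqrt d$. It fails in the example, for all small step-sizes, when $\LW\ge C\mu/\sqrt d$.
\item For a version of the example with a smooth positive density, the step-size allowed by~\eqref{eq:coco} is exponentially small in $d$ for every oracle, while the one allowed by~\cite{MG} does not depend on $d$.
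\end{itemize}

\subsection{Related works}
\paragraph{Couplings for SGD and Markov chains.} Shared samples remain a standard tool for constant step-size SGD; see~\cite{DDB} and the recent works~\cite{ZMM,Seo}. The mean square Lipschitz condition behind them is also the usual hypothesis for variance reduction~\cite{ACD}. For general chains, the two notions compared here are positive coarse Ricci curvature~\cite{Oll} and contraction on average of random maps~\cite{DF}. Representations of kernels by continuous or smooth random maps are studied in~\cite{Quas,JKR}.

\paragraph{Simultaneous couplings.} It is known that optimal couplings cannot always be realized simultaneously. Lavenant~\cite{Lav} uses the uniform law on the two square roots of a complex parameter. This obstruction yields a lower bound of order $\sigma\LW r$, and products of such examples yield no more. Li and Anantharam~\cite{LA} couple \emph{all} laws on $\R^d$ for the cost $\|x-y\|^p$. They show that the loss is infinite for $p\ge1$ and $d\ge2$, and of order $d^{p/2}$ for $p<1$. Our upper bound is close in spirit to theirs and uses the classical random partitions of~\cite{CCG}, as do Lee and Naor~\cite{LN} for Lipschitz extension. Lower bounds for arbitrary collections of laws do not settle our question, because~\eqref{eq:wlip} requires the collection to be a Lipschitz image of the Euclidean space $\R^d$. To our knowledge, no lower bound growing with $d$ was known under this constraint.

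\paragraph{Quotients of the cube.} Khot and Naor~\cite{KN} used uniform laws on the cosets of a code to show that transportation distances embed poorly into $L_1$. The isoperimetric argument against consistent choices of coset representatives comes from integrality gaps for unique games~\cite{KV,BGH}. In contrast with~\cite{KN}, we need a coset space which embeds \emph{well}. Gopalan, Vadhan and Zhou~\cite{GVZ} showed that this amounts to local testability. Locally testable codes with constant rate and relative distance were constructed in~\cite{DELLM,PK}.

\subsection{Paper organization}
Section~\ref{sec:setting} introduces realizations of a noise, and Section~\ref{sec:modulus} gives their optimal regularity. Section~\ref{sec:sync} draws the consequences for the iterates. Section~\ref{sec:appli} compares the step-sizes of~\cite{DDB} and~\cite{MG}. The proofs of the theorems are in the Appendix.

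\section{Setting and notations}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for the minimum and maximum, and $\cW_p$ for the Wasserstein distance of order $p\in[1,\infty]$. The letters $c,C,d_0$ stand for positive absolute constants whose values may change.

\begin{assumption}\label{asm:obj}
The objective $\cL$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The step-size satisfies $0<\gamma\le2/(\mu+L)$.
\end{assumption}
Under this assumption, $\theta\mapsto\theta-\gamma\nabla\cL(\theta)$ is $(1-\gamma\mu)$-Lipschitz~\cite[Lemma~5]{MG}. By a \emph{noise} we mean a family $(\nu_\theta)_{\theta\in\R^d}$ of probability measures on $\R^d$.

\begin{assumption}\label{asm:noise}
There are $\sigma,\LW>0$ such that each $\nu_\theta$ is centered, $\int\|y\|^2\nu_\theta(dy)\le\sigma^2$, and~\eqref{eq:wlip} holds for all $\theta,\theta'$.
\end{assumption}
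For $\gamma<2\mu/(\mu^2+(\mu L\vee\LW^2))$, Proposition~4 of~\cite{MG} then gives
\begin{equation}\label{eq:MG}
\cW_2^2(\delta_\theta P_\gamma^t,\delta_{\theta'}P_\gamma^t)\le\big((1-\gamma\mu)^2+\gamma^2\LW^2\big)^t\|\theta-\theta'\|^2 .
\end{equation}

\begin{definition}
A \emph{realization} of $(\nu_\theta)$ is a jointly measurable map $(\theta,\zeta)\mapsto\eps_\zeta(\theta)$, with $\zeta$ drawn from an arbitrary probability space, such that $\eps_\zeta(\theta)\sim\nu_\theta$ for every $\theta$. Its \emph{modulus} is
\[
\omega(r)=\sup_{\|\theta-\theta'\|\le r}\E\|\eps_\zeta(\theta)-\eps_\zeta(\theta')\|^2 .
\]
\end{definition}
All realizations give the same kernel $P_\gamma$. Once one is chosen, $(\theta_t)$ and $(\theta'_t)$ denote two runs of~\eqref{eq:sgd} with deterministic starting points and the same samples.

Condition~\eqref{eq:coco} is a statement about the modulus. Indeed, its left-hand side equals $\|\nabla\cL(\theta)-\nabla\cL(\theta')\|^2+\E\|\eps_\zeta(\theta)-\eps_\zeta(\theta')\|^2$. Since $\nabla\cL$ is co-coercive, strongly monotone and Lipschitz, we get
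\begin{equation}\label{eq:equiv}
\begin{aligned}
\omega(r)\le\bar L^2r^2\ \text{ for all } r\quad&\Longrightarrow\quad\eqref{eq:coco}\text{ holds with }L'=L+\bar L^2/\mu,\\
\eqref{eq:coco}\quad&\Longrightarrow\quad\omega(r)\le LL'r^2\ \text{ for all } r.
\end{aligned}
\end{equation}
In~\cite{MG}, condition~\eqref{eq:wlip} is checked for linear learning tasks by bounding $\omega(r)$ by a multiple of $r^2$. These examples therefore also satisfy~\eqref{eq:coco}.

\section{Mean Square Regularity of the Noise}\label{sec:modulus}

Our main result is the following example.

\begin{theorem}\label{thm:lower}
Let $d\ge d_0$ and $\sigma,\LW>0$.
\begin{enumerate}
\item There is a noise $\nu^\circ$ satisfying Assumption~\ref{asm:noise}, even with $\cW_\infty$ in place of $\cW_2$, with the following property. For every realization and every $r>0$, there are $\theta,\theta'$ with $\|\theta-\theta'\|\le r$ and
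\begin{equation}\label{eq:jump}
\Proba\big(\|\eps_\zeta(\theta)-\eps_\zeta(\theta')\|\ge c\sigma\big)\ge c\Big(1\wedge\frac{\sqrt d\,\LW r}{\sigma}\Big).
\end{equation}
In particular, $\omega(r)\ge c^3(\sigma^2\wedge\sqrt d\,\sigma\LW r)$.
\item There is an isotropic Gaussian law, with variance of order $\sigma^2/d$ per coordinate, whose convolution $\nu^\bullet$ with $\nu^\circ$ satisfies Assumption~\ref{asm:noise} and has the same property for all $r\ge e^{-cd}\sigma/\LW$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} is proved in Sections~\ref{sec:extension} to~\ref{sec:prooflower}. At the relevant points, the parameter encodes the syndrome of a binary word and the noise is a uniformly random word with that syndrome. For fixed $\zeta$, a realization picks one word in each coset of the code. By isoperimetry, a constant fraction of neighbouring cosets receive words which differ in a constant fraction of their bits. Local testability says that close syndromes have close cosets, which is~\eqref{eq:wlip} on the set of syndromes. The remaining difficulty is to extend the noise to all of $\R^d$ without losing a power of $d$ in $\LW$.

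No noise is worse than this one.

\begin{theorem}\label{thm:upper}
Every noise satisfying Assumption~\ref{asm:noise} has a realization with
\[
\omega(r)\le4\sigma^2\wedge576\sqrt d\,\sigma\LW r\qquad\text{for all }r>0 .
\]
\end{theorem}
The proof, in Section~\ref{sec:proofupper}, composes optimal couplings along random partitions of the parameter space. The realization depends on neither $\cL$ nor $\gamma$.

\section{Synchronization of the Iterates}\label{sec:sync}

We now ask what remains of~\eqref{eq:MG} for two runs which share their samples. In the lower bounds, the realization may be tailored to the step-size.

\subsection{Mean square contraction}
Define the radius
\[
r_\gamma=\sigma\sqrt{\frac\gamma\mu}\ \wedge\ \frac{\gamma\sqrt d\,\sigma\LW}{\mu}.
\]

\begin{theorem}\label{thm:ms}
Let Assumptions~\ref{asm:obj} and~\ref{asm:noise} hold.
\begin{enumerate}
\item For the realization of Theorem~\ref{thm:upper} and all $t\ge0$, with $\rho=1-\gamma\mu/2$,
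\[
\E\|\theta_t-\theta'_t\|^2\le\rho^t\|\theta_0-\theta_0'\|^2+(1-\rho^t)(576\,r_\gamma)^2 .
\]
\item Let $d\ge d_0$, let $\cL(\theta)=\frac\mu2\|\theta\|^2$ and let the noise be $\nu^\circ$. For every realization and every $r>0$, there are starting points with $\|\theta_0-\theta'_0\|\le r$ and a time $t\le2/(\gamma\mu)$ such that
\[
\E\|\theta_t-\theta'_t\|^2\ge c\,\frac\gamma\mu\big(\sigma^2\wedge\sqrt d\,\sigma\LW r\big).
\]
For $r\le r_\gamma$, the right-hand side is at least $c\,r\,r_\gamma$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:ms} is proved in Section~\ref{sec:proofms}. Consider the guarantee that runs started within $r$ of each other stay within $r$ in mean square. It can always be arranged for $r\ge576\,r_\gamma$, and it can be impossible for every $r<c\,r_\gamma$.

Two \emph{independent} runs already come within order $\sigma\sqrt{\gamma/\mu}$ of each other. The radius $r_\gamma$ improves on this only when $\gamma<\mu/(d\LW^2)$. The restriction that the noise imposes in~\eqref{eq:MG} is weaker by a factor of order $d$.

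\subsection{Contraction on average}
The theory of iterated random functions only needs contraction of a small moment of the distance, or of its logarithm. Rare large jumps might be harmless for such a criterion. The next result locates the threshold.

\begin{theorem}\label{thm:avg}
Let Assumptions~\ref{asm:obj} and~\ref{asm:noise} hold.
\begin{enumerate}
\item If $\LW\le\mu/(1152\sqrt d)$, the realization of Theorem~\ref{thm:upper} satisfies, for all $t\ge0$,
\[
\E\|\theta_t-\theta'_t\|^{1/2}\le(1-\gamma\mu/8)^t\|\theta_0-\theta'_0\|^{1/2}.
\]
\item Let $d\ge d_0$, let $\cL(\theta)=\frac\mu2\|\theta\|^2$ and let the noise be $\nu^\circ$ with $\LW\ge C\mu/\sqrt d$. For every $\gamma\le c/\mu$ and every realization, there are $\theta_0\ne\theta'_0$ with
\[
\E\log\frac{\|\theta_1-\theta'_1\|}{\|\theta_0-\theta'_0\|}\ge\gamma\mu .
\]
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proofavg}. In case (a) the runs merge almost surely at a geometric rate. In case (b), Jensen's inequality shows that every moment of positive order of the distance increases. Reducing the step-size does not help, whereas in~\eqref{eq:MG} it compensates for any value of $\LW$.

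The contrast is strongest for $C\mu/\sqrt d\le\LW\le\mu/2$. Since $\nu^\circ$ is Lipschitz for $\cW_\infty$, any two transitions can then be coupled so that the distance shrinks by the factor $1-\gamma\mu/2$ with probability one. Yet no realization contracts all pairs on average.

\section{Application to Step-Size Conditions}\label{sec:appli}

The noise $\nu^\bullet$ has a smooth positive density, and its norm is sub-Gaussian with constant $C\sigma$. Its transition laws are mixtures of Gaussians with a common covariance, whose means can be coupled within $(1+\gamma\LW)\|\theta-\theta'\|$. They are therefore Lipschitz in total variation. Hence the hypotheses of Theorem~1 and Propositions~2, 4 and~5 of~\cite{MG} hold, for step-sizes which do not depend on $d$.

\begin{corollary}
Let $d\ge d_0$, let $\cL(\theta)=\frac\mu2\|\theta\|^2$ and let the noise be $\nu^\bullet$ with $\LW=\mu$. Then~\eqref{eq:MG} is a contraction for all $\gamma<1/\mu$. However, any realization which satisfies~\eqref{eq:coco} has $2/L'\le2e^{-cd}/\mu$.
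\end{corollary}
\begin{proof}
The first claim is immediate. At $r=e^{-cd}\sigma/\mu$, Theorem~\ref{thm:lower}(b) gives $\omega(r)/r^2\ge c^3\sqrt d\,e^{cd}\mu^2\ge e^{cd}\mu^2$ for large $d$. By~\eqref{eq:equiv}, $L'\ge e^{cd}\mu$.
\end{proof}

\section{Conclusion and Discussion}

The Wasserstein condition of~\cite{MG} is more general than co-coercivity, even after the best change of oracle. The cost of this generality is that contraction passes to trajectories only above the radius $r_\gamma$, or when $\LW\lesssim\mu/\sqrt d$.

Three points are not settled here. First, our lower bounds exclude contraction which is uniform in the starting points, and they do not exclude that two runs merge eventually. Second, a realization is not required to be a gradient field. This only strengthens the lower bounds, but the upper bounds use this freedom. Third, the example consists of well separated clusters, so it does not satisfy~\cite[Assumption~4]{MG} with a dimension-free constant. We do not know whether that assumption removes the factor $\sqrt d$.

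\appendix

\section{Preliminary lemmas}

We use three published results. For binary words, $|\cdot|$ is the Hamming weight and $\dist$ is the Hamming distance.

\begin{lemma}[Good locally testable codes~\cite{DELLM}; see also~\cite{PK}]\label{lem:ltc}
There are constants $a\in(0,1)$ and $q\ge1$, and an infinite increasing sequence of lengths $m$ with bounded consecutive ratios, for which the following holds. For each $m$ in the sequence there is a matrix $H\in\F_2^{n\times m}$, with $n\le qm$ and at most $q$ ones in each column, whose kernel $\cC$ satisfies
\[
\dim\cC\ge am,\qquad\min_{w\in\cC\setminus\{0\}}|w|\ge am,\qquad|Hx|\ge a\dist(x,\cC)\quad\text{for all }x\in\F_2^m .
\]
\end{lemma}
This is the main theorem of~\cite{DELLM} in matrix form. The rows of $H$ are the parity checks of their local tests. The lengths are proportional to the orders of the groups $\mathrm{PSL}_2(Q^i)$, $i\ge1$, for a fixed prime power $Q$.

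\begin{lemma}[Edge isoperimetry~\cite{Har}]\label{lem:iso}
If $A\subset\F_2^m$ has $2^{m-k}$ elements, then at least $k2^{m-k}$ pairs $(x,i)$ satisfy $x\in A$ and $x+e_i\notin A$.
\end{lemma}

\begin{lemma}[Kirszbraun~\cite{Kir}]\label{lem:kir}
A $\Lambda$-Lipschitz map from a subset of $\R^n$ to $\R^m$ has a $\Lambda$-Lipschitz extension to $\R^n$.
\end{lemma}
If the map takes its values in a closed convex set, we may project onto that set, so that the extension does too.

\section{Proofs of the main results}

\subsection{An equivariant Lipschitz extension}\label{sec:extension}

Fix a code from Lemma~\ref{lem:ltc}. View the syndrome $s(x)=Hx$ as a point of $\{0,1\}^n\subset\R^n$, and let $S=s(\F_2^m)$. Then
\begin{equation}\label{eq:test}
\|s(x)-s(x')\|^2=|H(x+x')|\ge a\dist(x+x',\cC).
\end{equation}
Let $J$ be the set of coordinates on which $\cC$ is not identically zero, and put
\[
B=\{y\in[-1,1]^m:y_j=0\text{ for }j\notin J\},\qquad\chi(x)=\big((-1)^{x_j}\mathbf 1_{j\in J}\big)_{j\le m}\in B .
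\]
A codeword $w$ acts isometrically on $B$ by $(w\cdot y)_j=(-1)^{w_j}y_j$, and $\chi(x+w)=w\cdot\chi(x)$. Set
\[
R=a\sqrt m/9,\qquad\Lambda=2\sqrt m/R=18/a,\qquad U=\{u\in\R^n:\dist(u,S)<R\},
\]
where the distance to $S$ is Euclidean. We call $x$ a \emph{chart} at $u$ if $\|u-s(x)\|<R$. We call two words $x,x'$ \emph{aligned} if $|x+x'|\le am/4$.

The following fact makes alignment locally transitive.
\begin{itemize}
\item[$(\ast)$] If $x,x'$ are charts at $u,u'$ and $\|u-u'\|\le R$, there is a unique $w\in\cC$ with $|x+x'+w|\le am/8$. If $x,x'$ are aligned, then $w=0$.
\end{itemize}
Indeed, $\|s(x)-s(x')\|\le3R$, so~\eqref{eq:test} gives $\dist(x+x',\cC)\le9R^2/a\le am/8$. The other two claims hold because nonzero codewords have weight at least $am$.

\begin{lemma}\label{lem:ext}
There are vectors $y(u,x)\in B$, defined whenever $x$ is a chart at $u$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
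\item $y(s(x),x)=\chi(x)$;
\item $y(u,x+w)=w\cdot y(u,x)$ for all $w\in\cC$;
\item $\|y(u,x)-y(u',x')\|\le\Lambda\|u-u'\|$ whenever $x$ and $x'$ are aligned.
\end{enumerate}
\end{lemma}

\begin{proof}
The diameter of $B$ is at most $\Lambda R$, so (iii) only needs checking when $\|u-u'\|\le R$.

\emph{Definition over $S$.} Let $u\in S$ and let $x$ be a chart at $u$. By $(\ast)$, there is a unique word $z$ with $s(z)=u$ and $|x+z|\le am/8$. Put $y(u,x)=\chi(z)$. Properties (i) and (ii) are clear. For (iii), let $z'$ correspond to $(u',x')$. By $(\ast)$ we have $|x+x'|\le am/8$, so $|z+z'|\le3am/8$. The codeword nearest to $z+z'$ is therefore $0$, and~\eqref{eq:test} yields
\[
\|\chi(z)-\chi(z')\|^2\le4|z+z'|\le(4/a)\|u-u'\|^2\le\Lambda^2\|u-u'\|^2 .
\]

\emph{Adding one point.} Suppose that $y$ is defined and satisfies (i)--(iii) over a finite set $E$ with $S\subset E\subset U$. Let $u\in U\setminus E$ and fix a chart $x$ at $u$. Consider
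\[
\mathcal N=\big\{(u',x'):u'\in E,\ \|u-u'\|\le R,\ x'\text{ is a chart at }u'\text{ aligned with }x\big\}.
\]
By $(\ast)$, every word $x'$ occurring in $\mathcal N$ satisfies $|x+x'|\le am/8$. Any two of these words are thus aligned. By (iii), the assignment $u'\mapsto y(u',x')$ given by $\mathcal N$ is well defined and $\Lambda$-Lipschitz. Lemma~\ref{lem:kir} provides $v\in B$ with
\[
\|v-y(u',x')\|\le\Lambda\|u-u'\|\qquad\text{for all }(u',x')\in\mathcal N .
\]
For any chart $\bar x$ at $u$, let $w$ be the unique codeword with $|\bar x+x+w|\le am/8$, and put $y(u,\bar x)=w\cdot v$. Property (ii) holds by construction.

Two aligned charts at $u$ give the same $w$, so (iii) holds between them. Now let $x'$ be a chart at $u'\in E$ which is aligned with $\bar x$, where $\|u-u'\|\le R$. By $(\ast)$ we have $|\bar x+x'|\le am/8$, so $x'+w$ is aligned with $x$. Hence $(u',x'+w)\in\mathcal N$ and
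\[
\|y(u,\bar x)-y(u',x')\|=\|v-y(u',x'+w)\|\le\Lambda\|u-u'\| .
\]

\emph{Conclusion.} By induction, $y$ is defined over a countable dense subset of $U$. For each $x$, the map $y(\cdot,x)$ is $\Lambda$-Lipschitz on a dense subset of the open ball of radius $R$ around $s(x)$. We extend it by continuity, which preserves (i)--(iii).
\end{proof}

Let $\phi(u)=1\wedge(2-2\dist(u,S)/R)_+$ and let $W$ be uniform on $\cC$. For $u\in U$, define $\eta_u$ as the law of
\[
\phi(u)\;W\cdot y(u,x),
\]
where $x$ is any chart at $u$. By $(\ast)$, (ii) and (iii), different charts give the same orbit, and hence the same law. For $u\notin U$, put $\eta_u=\delta_0$.

\begin{lemma}\label{lem:lip}
Each $\eta_u$ is centered and supported in $B$. Moreover, $\cW_\infty(\eta_u,\eta_{u'})\le2\Lambda\|u-u'\|$ for all $u,u'\in\R^n$.
\end{lemma}
\begin{proof}
For $j\in J$ the bit $W_j$ is uniform, so $\eta_u$ is centered. The distance bound is trivial if $\|u-u'\|>R$. Since $\sqrt m\,\phi$ is $\Lambda$-Lipschitz and vanishes outside $U$, it also holds if one of the two points is outside $U$. In the remaining case, $(\ast)$ provides aligned charts $x,x'$ at $u,u'$. Using the same $W$ for both laws, the two vectors differ by at most
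\[
\|y(u,x)-y(u',x')\|+\sqrt m\,|\phi(u)-\phi(u')|\le2\Lambda\|u-u'\|.\qedhere
\]
\end{proof}

\subsection{Every realization must jump}

Put $D=\sqrt{am}$. The points of the orbit $O_x=\{w\cdot\chi(x):w\in\cC\}$ are at mutual distance at least $2D$. Fix an absolute constant $c_0\in(0,1/2)$ such that, for all large $m$,
\begin{equation}\label{eq:c0}
\Lambda\big(c_0\sqrt{qm}+\sqrt q\big)\le D/4\qquad\text{and}\qquad D>4 .
\end{equation}

For an integer $N\ge1$, we define a random pair of points of $\R^n$, called the \emph{$N$-pair}. Draw $x\in\F_2^m$, $i\in\{1,\dots,m\}$ and $j\in\{0,\dots,N-1\}$ uniformly and independently. Set
\[
u_l=s(x)+\frac lN\big(s(x+e_i)-s(x)\big),\qquad 0\le l\le N,
\]
and take the pair $(u_j,u_{j+1})$. Its two points are at distance at most $\sqrt q/N$.

\begin{lemma}\label{lem:jump}
Let $\kappa\in[1-c_0,1]$ and $\tau\ge0$, and put $p_\tau=\Proba(\tau\|Z\|>D/4)$ for a standard Gaussian $Z$ in $\R^m$. Let $(Y_u)_{u\in\R^n}$ be any process such that $Y_u$ has law $\eta_{\kappa u}*\mathcal N(0,\tau^2I_m)$. Then an independent $N$-pair $(u,u')$ satisfies
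\[
\Proba\big(\|Y_u-Y_{u'}\|\ge D\big)\ge a/N-2p_\tau .
\]
\end{lemma}

\begin{proof}
For each $x$, let $z$ be the element of $x+\cC$ which minimizes $\|Y_{s(x)}-\chi(z)\|$, with ties broken lexicographically. Put $g(x)=x+z\in\cC$, so that $g(x)\cdot\chi(x)$ is a point of $O_x$ nearest to $Y_{s(x)}$. As $z$ depends only on the coset, $g(x+w)=g(x)+w$ for $w\in\cC$. Each level set of $g$ thus meets each coset exactly once, and has $2^{m-\dim\cC}$ elements. Summing Lemma~\ref{lem:iso} over the level sets, for each outcome of the process, gives
\begin{equation}\label{eq:cut}
\Proba\big(g(x)\ne g(x+e_i)\big)\ge\dim\cC/m\ge a .
\end{equation}

Now fix $x$ and $i$. Since $u_l\in[0,1]^n$, condition~\eqref{eq:c0} gives
\[
\|\kappa u_l-s(x)\|\le c_0\sqrt n+\sqrt q\le D/(4\Lambda)\le R/2 .
\]
So $x$ is a chart at $\kappa u_l$ and $\phi(\kappa u_l)=1$. By Lemma~\ref{lem:ext}, $\|y(\kappa u_l,x)-\chi(x)\|\le D/4$. It follows that, outside an event of probability at most $(N+1)p_\tau$, there are codewords $w_0,\dots,w_N$ with
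\[
\|Y_{u_l}-w_l\cdot\chi(x)\|\le D/2,\qquad0\le l\le N .
\]
In that case $w_0=g(x)$. Also $\|Y_{u_N}-w_N\cdot\chi(x+e_i)\|\le D/2+2<D$, so $w_N=g(x+e_i)$. If these two codewords differ, then $w_l\ne w_{l+1}$ for some $l$, and $\|Y_{u_l}-Y_{u_{l+1}}\|\ge2D-D=D$.

By~\eqref{eq:cut}, such an index $l$ exists with probability at least $a-(N+1)p_\tau$. The independent index $j$ then hits one with probability at least $1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Take the largest length $m$ in Lemma~\ref{lem:ltc} with $(q+1)m\le d$. For $d\ge d_0$, we have $m\ge cd$ and~\eqref{eq:c0} holds. Write $\theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})\in\R^n\times\R^m\times\R^{d-n-m}$, and set
\[
\alpha=\frac{\sigma}{\sqrt{2d}},\qquad\beta=\frac{\LW}{2\Lambda\alpha},\qquad\tau=\frac{\sqrt a}{8}.
\]
Define $\nu^\circ_\theta$ as the law of $(0,\alpha Y,0)$ with $Y\sim\eta_{\beta\theta^{(1)}}$, and put $\nu^\bullet_\theta=\nu^\circ_\theta*\mathcal N(0,\alpha^2\tau^2I_d)$. By Lemma~\ref{lem:lip}, both noises are centered and $\LW$-Lipschitz for $\cW_\infty$. Their second moments are at most $\alpha^2(m+\tau^2d)\le\sigma^2$.

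Put $\vartheta(u)=(u/\beta,0,0)$. Given $r>0$, let $N=\lceil\sqrt q/(\beta r)\rceil$. Then every $N$-pair satisfies $\|\vartheta(u)-\vartheta(u')\|\le r$, and
\begin{equation}\label{eq:scales}
\frac1N\ge\frac12\Big(1\wedge\frac{\beta r}{\sqrt q}\Big)\ge c\Big(1\wedge\frac{\sqrt d\,\LW r}{\sigma}\Big),\qquad\alpha D\ge c\sigma .
\end{equation}
Given a realization, we apply Lemma~\ref{lem:jump} with $\kappa=1$ to $Y_u=\alpha^{-1}\eps_\zeta(\vartheta(u))^{(2)}$.

For $\nu^\circ$ there is no Gaussian component. Some value of the pair therefore has a jump of size at least $\alpha D$ with probability at least $a/N$. By~\eqref{eq:scales}, this proves (a).

For $\nu^\bullet$, Gaussian concentration gives $p_\tau=\Proba(\|Z\|>2\sqrt m)\le e^{-m/2}$. Let $r\ge e^{-c'd}\sigma/\LW$ with $c'$ a small absolute constant. For $d\ge d_0$, \eqref{eq:scales} shows that $2p_\tau\le a/(2N)$. The jump probability is then at least $a/(2N)$, which proves (b).\qed

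\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

\emph{Random centers.} Let $\delta_k=2^{-k}\sigma/\LW$ for $k\ge0$. For each $k$, take an independent Poisson process of unit intensity on $\R^d\times\R_+$, the last coordinate being a time. Let $b_k(\theta)$ be the location of its earliest point within distance $\delta_k$ of $\theta$. Let $\mathcal G$ be the $\sigma$-algebra generated by these processes.

Let $\|\theta-\theta'\|=r$, and let $A,A'$ be the balls of radius $\delta_k$ around the two points. The two centers differ exactly when the earliest point over $A\cup A'$ lies outside $A\cap A'$. Each line parallel to $\theta-\theta'$ meets $A\setminus A'$ in a set of length at most $r$. Writing $v_d$ for the volume of the unit ball and using $v_{d-1}/v_d\le\sqrt d$, we get
\begin{equation}\label{eq:sep}
\Proba\big(b_k(\theta)\ne b_k(\theta')\big)\le\frac{2r\,v_{d-1}\delta_k^{d-1}}{v_d\,\delta_k^d}\le\frac{2\sqrt d\,r}{\delta_k}.
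\end{equation}

\emph{The realization.} Optimal couplings can be selected measurably~\cite[Corollary~5.22]{Vil}. By disintegration, there are Borel maps $T_0$ and $T$ with the following properties. If $\xi$ is uniform on $[0,1]$, then $T_0(b,\xi)\sim\nu_b$. If moreover $X\sim\nu_b$ is independent of $\xi$, then $(X,T(b,b',X,\xi))$ is a $\cW_2$-optimal coupling of $\nu_b$ and $\nu_{b'}$. Take i.i.d.\ uniform variables $\xi_k$, independent of $\mathcal G$, and set
\[
X_0(\theta)=T_0(b_0(\theta),\xi_0),\qquad X_{k+1}(\theta)=T\big(b_k(\theta),b_{k+1}(\theta),X_k(\theta),\xi_{k+1}\big).
\]
Conditionally on $\mathcal G$, the vector $X_k(\theta)$ has law $\nu_{b_k(\theta)}$, and $X_{k+1}(\theta)-X_k(\theta)$ has $L_2$ norm at most $\frac32\LW\delta_k$. The sequence therefore converges almost surely and in $L_2$.

Let $\zeta$ consist of the Poisson processes and the $\xi_k$. Define $\eps_\zeta(\theta)$ as the limit of $X_k(\theta)$, and as $0$ where the limit is not defined. This map is jointly measurable. Conditionally on $\mathcal G$, the vector $\eps_\zeta(\theta)$ has law $\nu_\theta$ and lies within $3\LW\delta_k$ of $X_k(\theta)$ in $L_2$.

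\emph{The estimate.} Let $\theta\ne\theta'$ and $\Delta=\eps_\zeta(\theta)-\eps_\zeta(\theta')$. Let $K$ be the first index with $b_K(\theta)\ne b_K(\theta')$, which is finite and $\mathcal G$-measurable. Then
\begin{equation}\label{eq:cond}
\E[\Delta\mid\mathcal G]=0,\qquad\E\big[\|\Delta\|^2\mid\mathcal G\big]\le(12\LW\delta_K)^2 .
\end{equation}
The first identity holds because both conditional laws are centered. For $K\ge1$, the inequality follows from $X_{K-1}(\theta)=X_{K-1}(\theta')$. For $K=0$, it follows from the bound $4\sigma^2$, which is always valid. Combining~\eqref{eq:sep} and~\eqref{eq:cond},
\[
\E\|\Delta\|^2\le\sum_{k\ge0}\frac{2\sqrt d\,r}{\delta_k}\cdot144\LW^2\delta_k^2=576\sqrt d\,\sigma\LW r .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:ms}}\label{sec:proofms}

Write $h=\gamma\mu\le1$.

(a) Let $M_t=\E\|\theta_t-\theta'_t\|^2$. Since the noise is centered, Theorem~\ref{thm:upper} and Jensen's inequality give
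\[
M_{t+1}\le(1-h)M_t+h\Big(\frac{4\gamma\sigma^2}{\mu}\ \wedge\ 576\,\frac{\gamma\sqrt d\,\sigma\LW}{\mu}\sqrt{M_t}\Big).
\]
Applying $x\sqrt{M_t}\le(x^2+M_t)/2$ to the second term of the minimum, we find
\[
M_{t+1}\le(1-h/2)M_t+(h/2)(576\,r_\gamma)^2 .
\]
The claim follows by induction.

(b) Keep $N$ and $\vartheta$ from Section~\ref{sec:prooflower}, and let $t=\lfloor c_0/h\rfloor+1$, so that $c_0/h\le t\le2/h$. Let $\theta_l(u)$ be the run started at $\vartheta(u)$, all runs using the same samples. The first block carries no noise, so almost surely $\beta\theta_l(u)^{(1)}=(1-h)^lu$. Since $\zeta_l$ is independent of $\theta_l(u)$, the vector
\[
Y^l_u=\alpha^{-1}\eps_{\zeta_l}(\theta_l(u))^{(2)}
\]
has law $\eta_{\kappa u}$ with $\kappa=(1-h)^l$. For $l<t$ we have $\kappa\ge1-lh\ge1-c_0$. For an independent $N$-pair $(u,u')$, Lemma~\ref{lem:jump} thus gives
\[
\E\|Y^l_u-Y^l_{u'}\|^2\ge aD^2/N\qquad\text{for every }l<t .
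\]
Given the pair, the vectors $Y^l_u-Y^l_{u'}$ are martingale differences in $l$. Hence
\[
\E\|\theta_t(u)-\theta_t(u')\|^2\ge\gamma^2\alpha^2\sum_{l<t}(1-h)^{2(t-1-l)}\,\E\|Y^l_u-Y^l_{u'}\|^2\ge\frac{c_0\gamma}{4\mu}\cdot\frac{a\alpha^2D^2}{N}.
\]
Some value of the pair achieves at least this average, and~\eqref{eq:scales} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:avg}}\label{sec:proofavg}

Again write $h=\gamma\mu$.

(a) It is enough to treat one step from points at distance $r>0$. Put $z_k=12\gamma\LW\delta_k/r$. By~\eqref{eq:cond}, the cross term vanishes conditionally on $\mathcal G$, so
\[
\E\big[\|\theta_1-\theta'_1\|^2\mid\mathcal G\big]\le(1-h+z_K^2)\,r^2 .
\]
The map $x\mapsto x^{1/4}$ is concave and subadditive, which gives
\[
\E\big[(\|\theta_1-\theta'_1\|/r)^{1/2}\mid\mathcal G\big]\le(1-h+z_K^2)^{1/4}\le1-h/4+\big(z_K^2\wedge z_K^{1/2}\big).
\]
By~\eqref{eq:sep}, $\Proba(K=k)\le24\gamma\sqrt d\,\LW/z_k$. The $z_k$ form a geometric sequence of ratio $1/2$, so
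\[
\E\big(z_K^2\wedge z_K^{1/2}\big)\le24\gamma\sqrt d\,\LW\sum_{k\ge0}\big(z_k\wedge z_k^{-1/2}\big)\le24\gamma\sqrt d\,\LW\Big(2+\frac1{1-2^{-1/2}}\Big).
\]
This is at most $144\gamma\sqrt d\,\LW\le h/8$, which proves (a).

(b) Let $c_1\le1$ be the constant in~\eqref{eq:jump}, and take $r=c_1\gamma\sigma/e$. The pair $\theta_0,\theta'_0$ found in Section~\ref{sec:prooflower} differs only in the first block, while the noise acts only on the second. Therefore
\[
\|\theta_1-\theta'_1\|^2=(1-h)^2\|\theta_0-\theta'_0\|^2+\gamma^2\|\eps_{\zeta_0}(\theta_0)-\eps_{\zeta_0}(\theta'_0)\|^2 .
\]
For $h\le1/2$, the logarithm of the ratio of the distances is always at least $\log(1-h)\ge-2h$. On the event in~\eqref{eq:jump}, it is at least $1$. Its expectation is thus at least
\[
-2h+c_1\big(1\wedge c_1\gamma\sqrt d\,\LW/e\big).
\]
This is at least $h$ as soon as $h\le c_1/3$ and $\sqrt d\,\LW\ge3e\mu/c_1^2$.\qed

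\end{document}
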